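# How many heads does Bayes-softmax attention need? A square-root law in the single-location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-location model of Sagitova, Duranthon and Zdeborová, Bayes-softmax attention is optimal when it has one head for each value of the hidden spike. We ask how many heads it needs to be nearly optimal when the spike follows an arbitrary law on $\mathbb R^F$. We first show that, at fixed sequence length and for $1\ll\log(1/\eta)\ll F$, an excess loss $\eta$ requires $\exp((2+o(1))\sqrt{F\log(1/\eta)})$ heads in the worst case, and that this many always suffice. With $n=e^{s\sqrt F}$ heads, the worst-case excess loss asymptotically equals that of the best architecture with $n$ bits of parameters, and that of the best learner with $n$ samples. We compute it explicitly for tasks whose Bayes risk vanishes. We then locate a sharp threshold in the number of heads for Gaussian spikes, and show that one extra scalar parameter removes it.

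## I. Introduction

The heads of an attention layer let it look for several patterns at once. The single-location model makes this quantitative: one token of a sequence carries a spike, the others are noise, and the layer must retrieve the relevant token [2, 3]. When the spike is fixed, one softmax head is optimal [3]. Sagitova, Duranthon and Zdeborová [1] let the spike vary between sequences, as a random combination of $F$ features with law $P$. They introduce Bayes-softmax attention, whose heads are normalized jointly, and show that it attains the Bayes risk with one head per point of the support of $P$.

This prescription asks for $2^F$ heads when the features have independent signs, and for infinitely many when they are Gaussian. Yet their experiments at $F=4$ come close to the Bayes risk with five heads, which leads them to suggest that the dimension of $P$ is harmless. Is there a number of heads, depending on $F$ but not on $P$, that always gives nearly optimal performance? If so, what is it?

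Earlier work does not settle this. The finite-sample analysis of [4] keeps the numbers of features and heads fixed, and [5] realizes a Gaussian-mixture denoiser with two heads. Lower bounds on head counts are known for other tasks, such as nearest-neighbor retrieval with low-rank heads [6]. One could approximate the law of the relevant token by a finite Gaussian mixture [7], but no number of components works for every $P$, even when $F=1$.

The closest mathematical result is due to De, Nadimpalli and Servedio [8]. Building on Nazarov [9], they show that $2^{\Theta(\sqrt F)}$ half-spaces are necessary and sufficient to approximate the ball of Gaussian measure $1/2$ to small constant accuracy. For general convex sets their upper bound is $F^{O(F)}$. The scale $\sqrt F$ also governs the learning of convex sets [10]. Here we must approximate the posterior of an arbitrary Gaussian mixture, and we seek the exact constant in the exponent.

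Two classical facts explain the answer. By soft covering [11], spikes of norm at most $\rho$ can be represented by about $e^{\rho^2/2}$ heads, in any dimension. Spikes of norm well above $F^{1/4}$ need not be represented, because the norm of the token reveals them [12]. The two mechanisms meet at $e^{\Theta(\sqrt F)}$ heads.

We establish the following.

- (i) We determine the worst-case number of heads, with its sharp exponent in the dimension, the accuracy and the sequence length. No assumption is made on $P$.
- (ii) At the critical scale $e^{s\sqrt F}$, we prove that Bayes-softmax attention is asymptotically minimax among all architectures and all learners. On tasks with vanishing Bayes risk, its worst-case loss is the Bayes risk of a single known spike of strength $2s^2$.
- (iii) For weak isotropic Gaussian spikes, we show that the dimension does matter and find the threshold for Bayes optimality. An outer temperature reduces the requirement to $F+1$ heads.

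**Notations.** We write $|\cdot|$ for the Euclidean norm, and $B_\rho$, $S_\rho$ for the closed ball and the sphere of radius $\rho$ in $\mathbb R^F$. We set $\gamma_\theta=\mathcal N(\theta,I_F)$, $\gamma=\gamma_0$, $Z\sim\gamma$ and $\pi_\nu=\mathcal N(0,\nu I_F)$. The standard normal tail is $\bar\Phi$, the Dirac mass at $\theta$ is $\delta_\theta$, and $(e_\ell)$ is the canonical basis of $\mathbb R^L$.

## II. Task and data model

### A. The reduced model

We work with the reparametrized loss of [1], in which the embedding dimension has already been sent to infinity. A sequence $x=(x_1,\dots,x_L)$ has $L\ge2$ tokens in $\mathbb R^F$. A uniform index $\epsilon$ and a spike $\theta\sim P$ are drawn independently. Given these, the tokens are independent, with $x_\epsilon\sim\gamma_\theta$ and $x_\ell\sim\gamma$ for $\ell\ne\epsilon$.

A *rule* $p$ maps sequences to probability vectors in $\mathbb R^L$. Its loss and the Bayes risk are

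$$
\mathcal E(p;\theta)=\mathbb E\big[|p(x)-e_\epsilon|^2\mid\theta\big],\qquad
\mathcal E(p;P)=\int\mathcal E(p;\theta)\,P(d\theta),\qquad
\mathcal E_{\rm B}(P)=\inf_p\mathcal E(p;P).
$$

Outputs outside the simplex would not help, since projecting on it lowers the loss. We use these definitions for all finite measures $P$. Set

$$
\lambda_\theta(z)=e^{\theta\cdot z-|\theta|^2/2},\qquad \Lambda_P=\int\lambda_\theta\,P(d\theta).
$$

The Bayes rule is $p_P(x)_\ell\propto\Lambda_P(x_\ell)$. For the zero measure we take the uniform rule.

### B. Attention and its competitors

Bayes-softmax attention with $H$ heads outputs

$$
p_\ell\ \propto\ \sum_{h=1}^H\exp\big(m_h\cdot x_\ell+(r\xi_\ell)_h+b_h\big).\tag{1}
$$

Here $m_h\in\mathbb R^F$ and $b_h\in\mathbb R$. The $H\times H$ matrix $r$ describes the parts of the keys orthogonal to the features, and the $\xi_\ell\sim\mathcal N(0,I_H)$ are independent noise. Let $\mathcal E_H(P)$ be the infimum of the loss over $(m,r,b)$. Our constructions have $r=0$, while our lower bounds allow all real parameters.

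If $P$ has $H$ atoms $\theta_h$, then (1) equals $p_P$ for $r=0$, $m_h=\theta_h$ and $b_h=\log P(\{\theta_h\})-|\theta_h|^2/2$. This is the prescription of [1].

We compare three ways of spending a budget $n$. Each defines an achieved loss $\mathcal R(P)$.

**Heads.** Here $\mathcal R(P)=\mathcal E_n(P)$.

**Bits.** Any list of $2^n$ rules is fixed before $P$ is known, and $\mathcal R(P)$ is the smallest loss in the list. This covers every architecture whose parameters fit in $n$ bits, whatever its depth or activation.

**Samples.** Any learner receives $n$ independent pairs $(x,\epsilon)$ and returns a rule. Then $\mathcal R(P)$ is the expected loss of that rule.

For each resource $\bullet$, define

$$
\Delta_\bullet(n)=\inf\ \sup_P\big[\mathcal R(P)-\mathcal E_{\rm B}(P)\big],
\qquad n_\bullet(\eta)=\min\{n:\Delta_\bullet(n)\le\eta\}.\tag{2}
$$

The supremum is over all probability measures on $\mathbb R^F$. The infimum is over lists or learners, and is absent for heads.

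## III. The number of heads

Our first result concerns small excess loss. The sequence length may be fixed or growing.

**Proposition III.1 (Square-root law).** *Suppose that $\eta\to0$ and $\log(L/\eta)=o(F)$. For heads, bits and samples alike,*

$$
\log n_\bullet(\eta)=(1+o(1))\Big(\sqrt{F\log(L/\eta)}+\sqrt{F\log(1/\eta)}\Big).
$$

The proof is in Appendix A.2. For fixed $L$ and $\sqrt F\ll\log H\ll F$, it gives

$$
\sup_P\big[\mathcal E_H(P)-\mathcal E_{\rm B}(P)\big]
=\exp\Big(-(1+o(1))\frac{(\log H)^2}{4F}\Big).
$$

The construction has two populations of heads. The first is sampled from the small spikes of $P$. The second is independent of $P$, and its heads jointly test whether a token has a large norm. The two terms in Proposition III.1 come from the false alarms and the misses of this test.

**Fixed accuracy.** When the excess loss is of order one, the norm test makes many errors and the two populations can no longer be designed separately. The following dimension-free bound replaces that construction. Let $P_0$ be the restriction of $P$ to $B_\rho$, let $w=1-P(B_\rho)$, and set

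$$
V_\rho(P)=\sup_{P'}\mathcal E_{\rm B}(P_0+wP'),
$$

where $P'$ ranges over probability measures on $S_\rho$. This is the Bayes risk after the large spikes have been moved to the least favorable positions on the sphere.

**Proposition III.2 (Reduction to a sphere).** *Fix $L$. If $\log H\ge\rho^2/2+2\rho^{3/2}$, then*

$$
\mathcal E_H(P)\le V_\rho(P)+o(1)\qquad\text{as }\rho\to\infty,
$$

*uniformly in $F$ and $P$.*

The proof, in Appendix A.3, repeatedly places a head at the worst spike on the sphere. This is a Frank–Wolfe iteration [13] toward a least favorable prior, related to greedy mixture fitting [14] and to the algorithm of [15]. A convexity argument then shows that a few more heads control every spike outside the sphere.

This bound is sharp in the worst case. Define

$$
\mathcal D_F(\rho)=\sup\big[\mathcal E_{\rm B}(P_0+wP')-\mathcal E_{\rm B}(P_0)\big],
$$

where $w\in[0,1]$, $P_0$ is a measure of mass $1-w$ on $B_\rho$, and $P'$ is a probability measure on $S_\rho$. This quantity does not refer to any architecture.

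**Proposition III.3 (Minimax optimality of Bayes-softmax).** *Fix $L$ and $s>0$, and let $F\to\infty$ with $\log n\sim s\sqrt F$. For heads, bits and samples alike,*

$$
\Delta_\bullet(n)=\mathcal D_F\big(\sqrt{2\log n}\big)+o(1).
$$

Thus no architecture with $n^{1+o(1)}$ bits of parameters has an asymptotically better worst-case guarantee than a Bayes-softmax layer with $n$ heads. For samples, the value is attained by empirical risk minimization over Bayes-softmax attention with $n^{1-o(1)}$ heads.

**Solvable tasks.** The value becomes explicit when the relevant token can be recovered almost perfectly. For $G\sim\mathcal N(0,I_L)$, let

$$
\Psi_L(v)=\mathbb E\big|\operatorname{softmax}(\sqrt v\,G+ve_1)-e_1\big|^2 .
$$

This is the Bayes risk for one known spike of squared norm $v$.

**Proposition III.4 (Exact loss on solvable tasks).** *In the setting of Proposition III.3, restrict the supremum in (2) to laws with $\mathcal E_{\rm B}(P)\le\eta_F$, where $1/F\le\eta_F\to0$. For all three resources, the resulting value converges to $\Psi_L(2s^2)$.*

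In other words, $H$ heads guarantee an effective signal strength $2(\log H)^2/F$ on every solvable task, and no more. The last two propositions are proved in Appendix A.4.

## IV. Gaussian spikes and an alternative activation

The hard laws in Section III are built from random codebooks. The isotropic Gaussian law studied in [1] can also require many heads.

**Proposition IV.1 (Threshold for Gaussian spikes).** *Fix $L$, and let $F\to\infty$ and $\nu\to0$.*

*(a) If $\nu\log H\to0$, then $\mathcal E_H(\pi_\nu)\to1-1/L$, the loss of uniform attention.*

*(b) If $\nu\sqrt F$ has a finite positive limit, then $\mathcal E_H(\pi_\nu)-\mathcal E_{\rm B}(\pi_\nu)\to0$ if and only if*

$$
\liminf\frac{\log H}{\nu F/2}\ge1 .
$$

The threshold in (b) is asymptotically the mutual information $\frac F2\log(1+\nu)$ between the spike and the relevant token. To illustrate (a), take $\nu=F^{-1/3}$. Selecting the token of largest norm has vanishing loss, but Bayes-softmax with $e^{o(F^{1/3})}$ heads does no better than chance. This is compatible with the experiments of [1], which use a few strong features. The obstruction comes from many weak ones.

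For Gaussian laws the obstruction is easy to remove. Define the *tempered Bayes-softmax* by

$$
p_\ell\propto\Big(\sum_{h=1}^He^{m_h\cdot x_\ell+b_h}\Big)^{\beta},
$$

with a trainable $\beta>0$. Such a temperature is standard in log-sum-exp networks [16].

**Proposition IV.2 (Expressivity of the tempered activation).** *For every Gaussian law $P$ on $\mathbb R^F$, the infimal loss of the tempered Bayes-softmax with $F+1$ heads is $\mathcal E_{\rm B}(P)$.*

Both propositions are proved in Appendix A.5. By the lower bounds for bits in Section III, no finite-precision modification gives a comparable saving for all $P$.

## V. Conclusion and limitations

Bayes-softmax attention needs far fewer heads than the support of the spike law suggests, but superpolynomially many in the worst case. The worst-case cost belongs to the task, since every architecture and every learner pays it.

Our results concern the reduced model, so the sample bounds do not include the cost of finding the feature subspace. We do not show that SGD finds the heads we construct. We evaluate the critical-scale loss in closed form only for solvable tasks, and we leave open the regime where $\log(L/\eta)$ is of order $F$ or larger.

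## Appendix A: Proofs

### A.1 Common tools

Let $\mathbb E_0$ denote expectation when all tokens are pure noise. Then

$$
\mathcal E(p;P)=\frac1L\sum_\ell\mathbb E_0\big[\Lambda_P(x_\ell)\,|p(x)-e_\ell|^2\big].\tag{A1}
$$

In particular, $\mathcal E_{\rm B}$ is nondecreasing in the measure. Put $d(P,Q)=\|\Lambda_P-\Lambda_Q\|_{L^1(\gamma)}$. The masses of $P$ and $Q$ differ by at most $d(P,Q)$. Since losses lie in $[0,2]$, both $\mathcal E(p;\cdot)$ and $\mathcal E_{\rm B}$ are $2$-Lipschitz for $d$, and so

$$
\mathcal E(p_Q;P)\le\mathcal E_{\rm B}(P)+4d(P,Q).\tag{A2}
$$

Pinsker's inequality gives, for a probability measure $P$,

$$
d(\delta_\theta,\delta_{\theta'})\le|\theta-\theta'|,\qquad d(P,P*\pi_\nu)\le\nu\sqrt F.\tag{A3}
$$

We use $\bar\Phi(a)\le\frac12e^{-a^2/2}$ for $a\ge0$, and the following standard facts.

- *Chi-square tails* [17]. The events $|Z|^2\le F-2\sqrt{Ft}$ and $|Z|^2\ge F+2\sqrt{Ft}+2t$ each have probability at most $e^{-t}$.
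- *Moderate deviations* [18]. If $t\to\infty$ and $t=o(F)$, each of the events $\pm(|Z|^2-F)\ge2\sqrt{Ft}$ has probability $e^{-(1+o(1))t}$.
- *Prékopa's theorem* [19]. For convex $K$, the map $\theta\mapsto\gamma_\theta(K)$ is log-concave.
- *Symmetrization and the finite-class bound.* If a class of $[0,2]$-valued functions produces at most $K\ge2$ vectors of values on any $M$ points, its expected uniform deviation on $M$ i.i.d. points is $O(\sqrt{\log K/M})$.

Finally, $\Lambda_{\pi_\nu}(z)=(1+\nu)^{-F/2}\exp\big(\frac{\nu|z|^2}{2(1+\nu)}\big)$. If $\nu\sqrt{F/2}\to\sigma\in(0,\infty)$, the central limit theorem gives

$$
\log\Lambda_{\pi_\nu}(z)\Rightarrow
\begin{cases}
\mathcal N(-\sigma^2/2,\sigma^2)&\text{for }z\sim\gamma,\\
\mathcal N(+\sigma^2/2,\sigma^2)&\text{for }z\sim\pi_{1+\nu},\text{ or }z\sim\gamma_\theta\text{ with }|\theta|^2=\nu F.
\end{cases}\tag{A4}
$$

**Lemma A.1 (Soft covering, after [11]).** *Let $\rho\ge1$, $\eta=e^{-t}<1$ and $N=\lceil\exp(\rho^2/2+\rho\sqrt{2t}+2t)\rceil$. There is a list of at most $(4\rho/\eta)^{FN}$ sub-probability measures on $B_\rho$, each with at most $N$ atoms, such that every sub-probability measure $P_0$ on $B_\rho$ satisfies $d(P_0,\hat P)\le3\eta$ for some $\hat P$ in the list.*

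*Proof.* Complete $P_0$ to a probability measure with a blank symbol, for which we set $\lambda=0$. Draw $\theta_1,\dots,\theta_N$ independently from it. Split each $\lambda_\theta$ according to whether it exceeds $T=\exp(\rho^2/2+\rho\sqrt{2t})$. For $|\theta|\le\rho$,

$$
\int\lambda_\theta\mathbf 1_{\lambda_\theta>T}\,d\gamma=\gamma_\theta(\lambda_\theta>T)\le\bar\Phi(\sqrt{2t})\le\frac\eta2,
\qquad
\int\lambda_\theta^2\mathbf 1_{\lambda_\theta\le T}\,d\gamma\le T.
$$

The triangle inequality for the first part and a variance bound for the second give

$$
\mathbb E\Big\|\frac1N\sum_i\lambda_{\theta_i}-\Lambda_{P_0}\Big\|_{L^1(\gamma)}\le\eta+\sqrt{T/N}\le2\eta .
$$

Fix a draw satisfying this bound. Round its points to an $\eta$-net of $B_\rho$ of size at most $(3\rho/\eta)^F$, which costs at most $\eta$ by (A3). Each of the $N$ symbols then has at most $(4\rho/\eta)^F$ possible values. ∎

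For a rule $p$ and a set $A\subset\mathbb R^F$, let $p^A(x)=e_\ell$ if $x_\ell$ is the only token in $A$, and $p^A(x)=p(x)$ otherwise. Put

$$
U(p,A;\theta)=2L\gamma(A)+\min\{\mathcal E(p;\theta),\,2\gamma_\theta(A^c)\}.
$$

**Lemma A.2 (Gating).** *We have $\mathcal E(p^A;\theta)\le U(p,A;\theta)$. If $p$ has the form (1) with $H$ heads and $r=0$, and $A$ is a union of $J$ open half-spaces, then $\mathcal E_{H+J}(P)\le\int U(p,A;\theta)\,P(d\theta)$.*

*Proof.* Except with probability $L\gamma(A)$, no irrelevant token lies in $A$. On this event, the loss of $p^A$ is the loss of $p$ multiplied by $\mathbf 1_{x_\epsilon\notin A}$. This proves the first claim.

For each half-space $\{u\cdot z>a\}$, add a head with key $\beta u$ and bias $-\beta a$. On the same event, the resulting attention converges almost surely to $p^A$ as $\beta\to\infty$. Dominated convergence proves the second claim. ∎

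Let $\mathcal B_H$ be the class of rules $p_\ell\propto\sum_he^{m_h\cdot x_\ell+b_{h\ell}}$, with position-dependent biases. Conditionally on $\xi$, the attention (1) belongs to this class. Hence

$$
\mathcal E_H(P)\ge\inf_{p\in\mathcal B_H}\mathcal E(p;P).\tag{A5}
$$

For a sufficiently large absolute constant $C$, set

$$
\omega(H,M)=C\sqrt{H(F+L)\log(LHM)/M}.
$$

**Lemma A.3 (Uniform convergence).** *For $M$ i.i.d. labeled sequences, the expected supremum over $\mathcal B_H$ of the absolute difference between empirical and population loss is at most $\omega(H,M)$. The same holds over any list of $2^H$ rules.*

*Proof.* The claim for lists is the finite-class bound. For $\mathcal B_H$, add independent standard Gumbel variables to the $HL$ scores, and let $I$ be the token containing the largest perturbed score. Break ties by a fixed order. Given $x$, the index $I$ has law $p(x)$. With a conditionally independent copy $I'$,

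$$
|p(x)-e_\epsilon|^2=\mathbb E\big[(e_I-e_\epsilon)\cdot(e_{I'}-e_\epsilon)\mid x,\epsilon\big].
$$

Include the two Gumbel arrays in each sample. By Jensen's inequality, it suffices to bound the uniform deviation of the inner product, which lies in $[0,2]$.

On $M$ extended samples, its values are determined by the signs of at most $k=M(HL)^2$ affine functions of the $W=H(F+L)$ parameters. Such a hyperplane arrangement has at most $\sum_{i\le W}2^i\binom ki\le(2k+1)^W$ sign vectors. The finite-class bound completes the proof. ∎

Consequently, any loss that we construct with $H$ heads is achieved, up to $3\omega(H,M)$, by approximate empirical risk minimization on $M$ samples.

**Lemma A.4 (Random codebooks).** *Let $P_0$ have mass $1-w$, let $P'$ be a probability measure, and let $M\ge n$ and $0<\eta<1$. Draw $\theta_1,\dots,\theta_M$ independently from $P'$, and put*

$$
P_C=P_0+\frac wM\sum_i\delta_{\theta_i},\qquad
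R_M=\sqrt{2\log(LM/\eta)}+\sqrt{2\log(1/\eta)}.
$$

*For each resource with budget $n$, and any choice of list or learner,*

$$
\mathbb E\,\mathcal R(P_C)\ge\mathcal E_{\rm B}(P_0+wP')-\omega(n,M),\tag{A6}
$$

$$
\mathbb E\,\mathcal E_{\rm B}(P_C)\le\mathcal E_{\rm B}(P_0)+2\eta+2P'(|\theta|<R_M).\tag{A7}
$$

*Proof.* Generate one labeled sequence from each $\theta_i$. These sequences are i.i.d. from the model with law $P'$. Conditioning on the codebook, Jensen's inequality and Lemma A.3 give

$$
\mathbb E\sup_p\big|\mathcal E(p;P_C)-\mathcal E(p;P_0+wP')\big|\le\omega(n,M),
$$

where $p$ ranges over $\mathcal B_n$ or over the list. With (A5), this proves (A6) for heads and bits.

A training set uses at most $n$ codewords. Given their indices and the learned rule $\hat p$, the other codewords still have law $P'$. Therefore

$$
\mathbb E\,\mathcal E(\hat p;P_C)\ge\mathbb E\,\mathcal E(\hat p;P_0+wP')-2n/M,
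$$

which proves (A6) for samples.

For (A7), let $A$ be the union of the half-spaces $\{\theta_i\cdot z>|\theta_i|\sqrt{2\log(LM/\eta)}\}$ over the codewords with $|\theta_i|\ge R_M$. Then $2L\gamma(A)\le\eta$, and $2\gamma_{\theta_i}(A^c)\le\eta$ for each such codeword. Apply Lemma A.2 to $p_{P_0}$. ∎

### A.2 The square-root law

*Proof of Proposition III.1.* Write $t=\log(1/\eta)$, $\alpha=\log(L/\eta)$ and $\Gamma=\sqrt{F\alpha}+\sqrt{Ft}$. Then $\alpha$, $t$ and $\log F$ are all $o(\Gamma)$.

**A norm test made of heads.** We use a random polytope, as in [8, 9]. Set

$$
\alpha'=\alpha+\log(2t),\quad u=\sqrt{\alpha'/F},\quad y=F(1+2u+2u^2),\quad
\kappa=\frac u{1+2u},\quad a=\sqrt{2\kappa y}.
$$

Take $J=\lceil t/\bar\Phi(a)\rceil$ independent vectors $g_j\sim\gamma$, and let

$$
A=\bigcup_{j\le J}\{z:g_j\cdot z>a\sqrt y\}.
$$

Since $a^2/2\sim\sqrt{F\alpha}$, we have $\log J\le(1+o(1))\Gamma$.

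If $|z|^2\ge y$, then $\mathbb P(z\notin A)\le(1-\bar\Phi(a))^J\le\eta$. If $0<|z|^2<y$, we use that $\bar\Phi(v)e^{v^2/2}$ is decreasing to obtain

$$
\mathbb P(z\in A)\le J\,\bar\Phi\Big(\frac{a\sqrt y}{|z|}\Big)
\le2t\exp\Big(-\frac{a^2}2\Big(\frac y{|z|^2}-1\Big)\Big)
\le2t\,e^{\kappa(|z|^2-y)}.
$$

The final bound is trivially true for $|z|^2\ge y$. Integrating it, and using $-\frac12\log(1-2\kappa)\le\kappa+\kappa^2/(1-2\kappa)$, gives

$$
\mathbb E\,\gamma(A)\le2t\exp\Big(-\kappa(y-F)+\frac{F\kappa^2}{1-2\kappa}\Big)=2te^{-\alpha'}=\frac\eta L .
$$

Now put $\rho=(y-F+2\sqrt{Ft})^{1/2}+2\sqrt{2t}$, so that $\rho^2/2\sim\Gamma$. For $|\theta|\ge\rho$, with probability at least $1-2\eta$,

$$
|\theta+Z|^2\ge F-2\sqrt{Ft}+|\theta|\big(|\theta|-2\sqrt{2t}\big)\ge y.
$$

Thus $\mathbb E\,\gamma_\theta(A^c)\le3\eta$ for every such $\theta$.

**Upper bounds.** Let $P_0$ be the restriction of $P$ to $B_\rho$. Take $\hat P$ from Lemma A.1, which has at most $N=e^{(1+o(1))\Gamma}$ atoms. By (A2),

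$$
\mathbb E\int U(p_{\hat P},A;\theta)\,P(d\theta)
\le2\eta+\mathcal E(p_{\hat P};P_0)+6\eta
\le\mathcal E_{\rm B}(P)+20\eta .
$$

By Lemma A.2, $N+J$ heads achieve excess loss $20\eta$.

For bits, replace $A$ by the fixed set $\{|z|^2\ge y\}$, which satisfies the same bounds. The rule $p_{\hat P}^A$ is then specified by $\lceil FN\log_2(4\rho/\eta)\rceil=e^{(1+o(1))\Gamma}$ bits. For samples, some $M=e^{(1+o(1))\Gamma}$ makes $\omega(N+J,M)\le\eta$. Replacing $\eta$ by $\eta/23$ changes $\Gamma$ by a factor $1+o(1)$, so all three upper bounds follow.

**Lower bounds.** Fix $0<c<c'<1$. Apply Lemma A.4 with

$$
n=\lfloor e^{c\Gamma}\rfloor,\quad M=\lceil e^{(c+c')\Gamma/2}\rceil,\quad
P_0=\tfrac12\delta_0,\quad P'=\pi_\nu,\quad\nu F=2c'\Gamma .
$$

Here $\omega(n,M)=o(\eta)$. Also $R_M^2/(\nu F)\to(c+c')/(2c')<1$, so $P'(|\theta|<R_M)=e^{-\Omega(F)}=o(\eta)$. It follows that

$$
\Delta_\bullet(n)\ge g-O(\eta),\qquad
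g=\mathcal E_{\rm B}(\tfrac12\delta_0+\tfrac12\pi_\nu)-\mathcal E_{\rm B}(\tfrac12\delta_0).
$$

It remains to show that $g/\eta\to\infty$. Write $\Lambda=\Lambda_{\pi_\nu}$, $\bar\Lambda=\frac1L\sum_\ell\Lambda(x_\ell)$ and $q=\mathbb E\min\{L,\Lambda(Z)\}\le1$.

The excess loss of a rule $p$ under $\delta_0$ is $\mathbb E_0|p-\mathbf 1/L|^2$. If some coordinate of $p(x)$ exceeds $3/4$, then $|p(x)-\mathbf 1/L|^2\ge1/16$. Otherwise $|p(x)-e_\ell|^2\ge1/16$ for every $\ell$. By (A1) and the inequality $e^{-v}\le1-\frac12\min\{1,v\}$,

$$
32g\ge\mathbb E_0\min\{1,\bar\Lambda\}
\ge1-\big(\mathbb Ee^{-\Lambda(Z)/L}\big)^L
\ge1-e^{-q/2}\ge q/4 .
$$

Let $y_*$ be the value of $|z|^2$ at which $\Lambda(z)=L$. Then

$$
q=L\,\mathbb P(|Z|^2>y_*)+\mathbb P\big((1+\nu)|Z|^2\le y_*\big).
$$

Compare $y_*$ with $y_0=F+2c'\sqrt{F\alpha}$, and note that $y_0/(1+\nu)\ge F-2c'\sqrt{Ft}$. Keeping the first term if $y_*\le y_0$ and the second otherwise, moderate deviations give

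$$
q\ge\min\big\{Le^{-(c'^2+o(1))\alpha},\ e^{-(c'^2+o(1))t}\big\}.
$$

Since $\eta=Le^{-\alpha}=e^{-t}$ and $c'<1$, we have $q/\eta\to\infty$. Hence $n_\bullet(\eta)>e^{c\Gamma}$ eventually, for every $c<1$. ∎

### A.3 Reduction to a sphere

**Lemma A.5 (Spikes outside the sphere).** *Let $p=p_Q$ for a nonzero finitely supported measure $Q$, and let $J\ge1$ be an integer. There is a union $A$ of at most $(J+1)^J$ open half-spaces, each of Gaussian measure $\bar\Phi(\rho/2)$, such that every $\theta\notin B_\rho$ satisfies*

$$
\gamma_\theta(A^c)\le\bar\Phi(\rho/2)
\qquad\text{or}\qquad
\mathcal E(p;\theta)\le\max_{\theta'\in S_\rho}\mathcal E(p;\theta')+4/J .
$$

*Proof.* By symmetry we may condition on $\epsilon=1$. Then $\mathcal E(p;\theta)=\int\phi(\Lambda_Q(z))\,\gamma_\theta(dz)$, where

$$
\phi(v)=\mathbb E_0\frac{S^2+\sum_{\ell\ge2}\Lambda_Q(x_\ell)^2}{(v+S)^2},\qquad S=\sum_{\ell\ge2}\Lambda_Q(x_\ell).
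$$

The function $\phi$ is decreasing with values in $[0,2]$, and $\Lambda_Q$ is convex. The sets $K_i=\{\phi\circ\Lambda_Q\ge2i/J\}$, for $1\le i\le J$, are therefore convex, and

$$
0\le\mathcal E(p;\theta)-\frac2J\sum_i\gamma_\theta(K_i)\le\frac2J.\tag{A8}
$$

For each $c\in\{0,1/J,\dots,1\}^J$, let

$$
C_c=\{\theta:\gamma_\theta(K_i)\ge c_i\text{ for all }i\}.
$$

This set is closed, and it is convex by Prékopa's theorem. If it is nonempty and disjoint from $B_\rho$, there is a unit vector $u_c$ with $u_c\cdot\theta\ge\rho$ on $C_c$. Let $A$ be the union of the corresponding half-spaces $\{u_c\cdot z>\rho/2\}$.

Given $\theta\notin B_\rho$, round the numbers $\gamma_\theta(K_i)$ down to the grid. This gives a vector $c$ with $\theta\in C_c$. If $C_c$ is disjoint from $B_\rho$, the first alternative holds. Otherwise, by convexity, $C_c$ contains a point $\theta'\in S_\rho$. Then $\gamma_\theta(K_i)\le\gamma_{\theta'}(K_i)+1/J$ for all $i$, and (A8) gives the second alternative. ∎

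*Proof of Proposition III.2.* All error terms below depend only on $\rho$ and $L$.

**Inside the ball.** Apply Lemma A.1 to $P_0$ with $\eta=1/\rho$, and let $1-\hat w$ be the mass of $\hat P$. Then $|w-\hat w|\le3/\rho$, and

$$
\hat V:=\sup_{P'}\mathcal E_{\rm B}(\hat P+\hat wP')\le V_\rho(P)+12/\rho .
$$

**On the sphere.** Set

$$
Q_0=\hat P+\rho^{-1}\delta_0,\qquad\tau=\rho^{-2}e^{-\rho^2/2-\rho^{3/2}},\qquad K=\lceil\rho/\tau\rceil .
$$

Given $Q_j$, let $p_j=p_{Q_j}$ and choose $\theta_j$ maximizing the continuous function $\mathcal E(p_j;\cdot)$ on $S_\rho$. Define

$$
T_j=Q_0+\hat w\delta_{\theta_j},\qquad Q_{j+1}=(1-\tau)Q_j+\tau T_j .
$$

By induction, $Q_j-Q_0$ is a nonnegative measure on $S_\rho$ with at most $j$ atoms and mass at most $\hat w$. In particular $\Lambda_{Q_j}\ge\Lambda_{Q_0}\ge1/\rho$, so

$$
1-\tau\le\frac{\Lambda_{Q_{j+1}}}{\Lambda_{Q_j}}\le1+\tau\rho\,\lambda_{\theta_j}.
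$$

For any token $\theta+Z$ with $|\theta|\le\rho$, we have $\log\lambda_{\theta_j}(\theta+Z)\le\rho^2/2+\theta_j\cdot Z$. This exceeds $\rho^2/2+\rho^{3/2}$ with probability $\bar\Phi(\sqrt\rho)$. Thus, for every spike in $B_\rho$, the ratio above lies within $1/\rho$ of $1$ at all tokens, except with probability $L\bar\Phi(\sqrt\rho)$. Hence

$$
\mathcal E(p_{j+1};T_j)\ge\mathcal E(p_j;T_j)-\kappa,\qquad\kappa=O\big(1/\rho+L\bar\Phi(\sqrt\rho)\big).
$$

Let $W=\min_{j<K}\mathcal E(p_j;T_j)\le4$. By linearity of the loss in the measure, for $j<K$,

$$
\mathcal E_{\rm B}(Q_{j+1})=(1-\tau)\mathcal E(p_{j+1};Q_j)+\tau\mathcal E(p_{j+1};T_j)
\ge(1-\tau)\mathcal E_{\rm B}(Q_j)+\tau(W-\kappa).
$$

Iterating gives $\mathcal E_{\rm B}(Q_K)\ge W-\kappa-4e^{-\rho}$. On the other hand, the form of $Q_K$ gives $\mathcal E_{\rm B}(Q_K)\le\hat V+2/\rho$. The rule $p=p_j$ attaining $W$ therefore satisfies

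$$
\mathcal E(p;\hat P)+\hat w\max_{S_\rho}\mathcal E(p;\cdot)\le W\le V_\rho(P)+o(1).
$$

Replacing $(\hat P,\hat w)$ by $(P_0,w)$ changes the left side by $O(1/\rho)$.

**Outside the sphere.** Apply Lemma A.5 with the largest $J$ such that $(J+1)^J\le\rho$. Then $J\to\infty$ and $\gamma(A)\le\rho\bar\Phi(\rho/2)\to0$, so

$$
\int U(p,A;\theta)\,P(d\theta)\le\mathcal E(p;P_0)+w\max_{S_\rho}\mathcal E(p;\cdot)+o(1)\le V_\rho(P)+o(1).
$$

Lemma A.2 achieves this bound with at most $N+1+K+\rho$ heads. For large $\rho$, this is less than $\exp(\rho^2/2+2\rho^{3/2})$. ∎

The rule $p^A$ depends on $P$ only through $\hat P$. The same loss bound is therefore achieved by a fixed list of at most $(4\rho^2)^{FN}$ rules.

### A.4 The critical scale

*Proof of Proposition III.3.* Put $\rho_n^2=2\log n-2F^{2/5}$. Since $\rho_n^{3/2}=O(F^{3/8})$, Proposition III.2 at radius $\rho_n$ uses $H=ne^{-(1+o(1))F^{2/5}}$ heads. The list just described has fewer than $2^n$ rules, and $\omega(H,n)\to0$. All three resources therefore achieve

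$$
\mathcal R(P)\le V_{\rho_n}(P)+o(1)\quad\text{uniformly in }P.\tag{A9}
$$

As $\mathcal E_{\rm B}(P)\ge\mathcal E_{\rm B}(P_0)$, this gives $\Delta_\bullet(n)\le\mathcal D_F(\rho_n)+o(1)$.

We next prove that

$$
\Delta_\bullet(n)\ge\mathcal D_F(\rho)-o(1)\quad\text{whenever }\rho^2/2\sim\log n\sim s\sqrt F.\tag{A10}
$$

Take $(P_0,w,P')$ as in the definition of $\mathcal D_F(\rho)$. Let $P''=P'*\pi_\nu$, where

$$
\nu F=|2\log n-\rho^2|+4F^{2/5}=o(\sqrt F).
$$

By (A3), $d(P',P'')\to0$. Under $P''$, the squared norm of the spike has mean $\rho^2+\nu F\ge2\log n+4F^{2/5}$ and variance $4\nu\rho^2+2\nu^2F\to0$.

Apply Lemma A.4 to $P''$ with $M=\lceil ne^{F^{2/5}}\rceil$ and $\eta=F^{-2}$. Then $\omega(n,M)\to0$ and $R_M^2=2\log n+(2+o(1))F^{2/5}$, so $P''(|\theta|<R_M)\to0$. These estimates are uniform in $(P_0,w,P')$. Subtracting (A7) from (A6) proves (A10).

Finally, take $\rho=\sqrt{2\log n}$ and $H'=\lceil\exp(\rho^2/2+2\rho^{3/2})\rceil$. Applying (A10) to $(H',\rho_n)$, and then Proposition III.2, gives

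$$
\mathcal D_F(\rho_n)-o(1)\le\Delta_{\rm heads}(H')\le\mathcal D_F(\rho)+o(1).
$$

The upper and lower bounds on $\Delta_\bullet(n)$ therefore agree. ∎

*Proof of Proposition III.4.* For the upper bound, by (A9) it suffices to bound $V_{\rho_n}(P)$ when $\mathcal E_{\rm B}(P)\le\eta_F$. Let $\Lambda=\Lambda_{P_0}$. Since $|p-e_1|^2+|p-e_2|^2\ge1$, equation (A1) gives

$$
L\eta_F\ge\mathbb E_0\min\{\Lambda(x_1),\Lambda(x_2)\}
\ge\int_0^1\gamma(\Lambda>v)^2\,dv
\ge\big(\mathbb E\min\{1,\Lambda(Z)\}\big)^2 .
$$

For $A=\{\Lambda>1\}$, it follows that

$$
\gamma(A)+\int\gamma_\theta(A^c)\,P_0(d\theta)=\mathbb E\min\{1,\Lambda(Z)\}\le\sqrt{L\eta_F}.
$$

Let $p=p_{\pi_\nu}$ with $\nu F=\rho_n^2$. By (A4) with $\sigma^2=2s^2$, its loss at any spike in $S_{\rho_n}$ tends to $\Psi_L(2s^2)$. Lemma A.2 then gives

$$
\mathcal E(p^A;P_0+wP')\le\Psi_L(2s^2)+o(1),
$$

uniformly in $P$ and in $P'$ on $S_{\rho_n}$. This proves the upper bound.

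For the lower bound, use Lemma A.4 with $P_0=0$, $P'=\pi_\nu$, $\nu F=2\log n+4F^{2/5}$, $M=\lceil ne^{F^{2/5}}\rceil$ and $\eta=F^{-2}$. We have $R_M^2/(\nu F)=1-\Theta(F^{-1/10})$, so $P'(|\theta|<R_M)\le e^{-\Omega(F^{4/5})}$. By (A7) and Markov's inequality, $\mathcal E_{\rm B}(P_C)\le1/F$ with probability tending to one.

By (A6) and (A4), $\mathbb E\,\mathcal R(P_C)\ge\Psi_L(2s^2)-o(1)$. Since losses are bounded, some codebook has both Bayes risk at most $1/F$ and achieved loss at least $\Psi_L(2s^2)-o(1)$. ∎

### A.5 Gaussian spikes

Let $\psi(v)=1-e^{-v}$. The next lemma adapts Nazarov's argument for the Gaussian surface area of polytopes, presented in [10]. A related bound on dilations appears in [8].

**Lemma A.6 (Response to a dilation).** *Suppose that $\nu\to0$ and $\nu\log H\to\kappa<\infty$. Uniformly over $F$ and over sums $\Lambda(z)=\sum_{h\le H}e^{m_h\cdot z+b_h}$,*

$$
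\mathbb E\,\psi\big(\Lambda(\sqrt{1+\nu}\,Z)\big)\le e^\kappa\,\mathbb E\,\psi(\Lambda(Z))+o(1).
$$

*Proof.* For independent unit exponential variables $T_h$,

$$
\psi(\Lambda(z))=\mathbb P\big(e^{m_h\cdot z+b_h}>T_h\text{ for some }h\big).
$$

Conditioning on the $T_h$, it suffices to prove $\mathbb P(\sqrt{1+\nu}\,Z\in A)\le e^\kappa\gamma(A)+o(1)$ for $A=\bigcup_h\{u_h\cdot z>a_h\}$, with at most $H$ distinct unit normals. A zero key contributes either the empty set or the whole space, and causes no difficulty.

Put $a=\sqrt{2(1+\nu)\log(H/\nu)}$ and $\zeta=\nu a/2$. The half-spaces with $a_h>a$ contribute at most $\nu$ in total, and we discard them. For the others, $a_h/\sqrt{1+\nu}\ge a_h-\zeta$.

Partition $\mathbb R^F$, up to a null set, according to the index $h$ maximizing $u_h\cdot z-a_h$. Since $u_j\cdot u_h<1$ for $j\ne h$, cell $h$ meets each line parallel to $u_h$ in a set $\{u_h\cdot z>y\}$, possibly with $y=-\infty$. The Gaussian hazard rate is at most $a+1$ on $(-\infty,a]$, so

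$$
\bar\Phi\big(\max\{y,a_h-\zeta\}\big)\le e^{\zeta(a+1)}\,\bar\Phi\big(\max\{y,a_h\}\big).
$$

Integrating over the lines and summing over the cells yields

$$
\mathbb P(\sqrt{1+\nu}\,Z\in A)\le\nu+e^{\zeta(a+1)}\gamma(A).
$$

Finally, $\zeta(a+1)\to\kappa$. ∎

*Proof of Proposition IV.1.* Write the attention (1) as $p_\ell\propto\Lambda(x_\ell,\xi_\ell)$. By symmetry, we condition on $\epsilon=1$.

(a) Let $S=\sum_{\ell\ge2}\Lambda(x_\ell,\xi_\ell)$, and let $T$ be an independent unit exponential variable. Then $p_1=\mathbb E_T\,\psi(T\Lambda(x_1,\xi_1)/S)$. Apply Lemma A.6 with $\kappa=0$, conditionally on $T$, $S$ and $\xi_1$. This gives

$$
\mathbb E\,p_1\le\mathbb E_0\,p_1+o(1)=1/L+o(1),
$$

uniformly in the parameters. As $|p|^2\ge1/L$, the loss $1-2\mathbb Ep_1+\mathbb E|p|^2$ is at least $1-1/L-o(1)$. Zero keys achieve $1-1/L$.

(b) Let $\sigma^2=\lim\nu^2F/2$. For sufficiency, monotonicity in $H$ lets us assume $\log H\sim\nu F/2$. Put $\nu'F=2\log H-4F^{2/5}$ and $\rho^2=\nu'F+F^{2/5}$. Then $d(\pi_\nu,\pi_{\nu'})\to0$ by (A3), and $\pi_{\nu'}(B_\rho)\to1$. Lemma A.1 with $\eta=1/F$ gives a measure with at most $H$ atoms whose distance to $\pi_\nu$ tends to zero. We conclude by (A2).

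For necessity, suppose that the excess loss of some attention $p$ tends to zero along a subsequence on which $\nu\log H\to\kappa<\sigma^2$. This excess equals $\mathbb E|p-p_{\pi_\nu}|^2$.

The density of the model with respect to pure noise is $\Lambda_{\pi_\nu}(x_1)$. By (A4), it converges in law to a positive variable of mean one. The two laws are therefore mutually contiguous, by Le Cam's first lemma. Hence $p-p_{\pi_\nu}\to0$ in probability under pure noise, where the logarithms of the coordinates of $p_{\pi_\nu}$ are tight. Comparing the ratios of the first two coordinates, we get $Y_1-Y_2\to0$ in probability, where

$$
Y_\ell=\log\Lambda(x_\ell,\xi_\ell)-\log\Lambda_{\pi_\nu}(x_\ell).
$$

Under pure noise, $Y_1$ and $Y_2$ are i.i.d. Shift all the biases so that their median is zero, which leaves $p$ unchanged. Then $\mathbb P(|Y_1|>v)\le2\,\mathbb P(|Y_1-Y_2|>v)\to0$ for every $v>0$. By contiguity, $Y_1\to0$ under the model as well.

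For fixed $u>0$, apply Lemma A.6 to $u\Lambda(\cdot,\xi_1)$ and average over $\xi_1$. Passing to the limit with (A4), we obtain, for a standard normal $G$,

$$
\mathbb E\,\psi\big(ue^{\sigma G+\sigma^2/2}\big)\le e^\kappa\,\mathbb E\,\psi\big(ue^{\sigma G-\sigma^2/2}\big).
$$

Divide by $u$ and let $u\to0$. Dominated convergence gives $e^{\sigma^2}\le e^\kappa$, a contradiction. ∎

*Proof of Proposition IV.2.* For $P=\mathcal N(\mu,\Sigma)$,

$$
\log\Lambda_P(z)=\tfrac12z^\top Wz+c\cdot z+\text{const},\qquad
W=I-(I+\Sigma)^{-1}\succeq0,\quad c=(I+\Sigma)^{-1}\mu .
$$

Let $u_1,\dots,u_{F+1}$ be the vertices of a centered regular simplex, scaled so that $\frac1{F+1}\sum_hu_hu_h^\top=I$. Take $m_h=\beta^{-1/2}W^{1/2}u_h+c/\beta$ and $b_h=-\log(F+1)$. A Taylor expansion gives, for every $z$,

$$
\beta\log\sum_he^{m_h\cdot z+b_h}\longrightarrow\tfrac12z^\top Wz+c\cdot z\qquad\text{as }\beta\to\infty .
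$$

The tempered attention therefore converges pointwise to $p_P$, and its loss converges to $\mathcal E_{\rm B}(P)$ by dominated convergence. ∎
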